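\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thr}{Theorem}[section]
\newtheorem{lem}[thr]{Lemma}
\newtheorem{cor}[thr]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thr]{Definition}
\newtheorem{pr}[thr]{Problem}
\theoremstyle{remark}
\newtheorem{remr}[thr]{Remark}
\numberwithin{equation}{section}

\def\psd{\operatorname{PSD\,rank}}
\def\R{\mathbb{R}}
\def\tr{\operatorname{tr}}
\def\rk{\operatorname{rank}}
\def\e{\mathbf{e}}
\def\A{\mathcal{A}}
\def\Q{\mathcal{Q}}
\def\T{\mathcal{T}}
\def\Z{\mathcal{Z}}

\begin{document}

\title[The complexity of approximating the PSD rank]{The complexity of approximating \\ the positive semidefinite rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The PSD rank of a nonnegative matrix is the least order of real PSD matrices $B_i,C_j$ such that its entries are the numbers $\tr(B_iC_j)$. Shitov proved that computing this quantity exactly is complete for the existential theory of the reals. We show that a very rough estimate is already that hard. For every fixed $\varepsilon\in(0,1/4)$, it is $\exists\R$-hard under randomized reductions to distinguish $N\times N$ matrices of PSD rank at most $N^{\varepsilon}$ from those of PSD rank greater than $N^{1/4}$. Under deterministic reductions, we prove $\exists\R$-hardness of approximation within some constant factor.
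\end{abstract}

\maketitle

\section{Introduction}

Consider a real matrix $A$ with nonnegative entries $A(i|j)$. A \textit{PSD factorization} of $A$ of size $k$ consists of real positive semidefinite $k\times k$ matrices $B_i,C_j$ with $A(i|j)=\tr(B_iC_j)$, and the least possible size is the \textit{PSD rank} of $A$. This invariant was introduced in~\cite{FMPTW,GPT}, where it is shown to govern the sizes of semidefinite programs describing a polytope. It also measures quantum communication. We refer to the survey~\cite{PSD} for background and to~\cite{LRS} for lower bounds arising in combinatorial optimization.

Shitov~\cite{Sh1} proved that deciding the inequality $\psd(A)\leqslant r$ is complete for the existential theory of the reals, and he later did the same for Hermitian factorizations~\cite{Sh2}. The reduction in~\cite{Sh1} separates the value $2k+3$ from the value $2k+4$, where $k$ grows with the input. It therefore leaves open the complexity of the following task.

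\begin{pr}\label{prob} (APPROXIMATE PSD RANK, with factor $\lambda$.) Given a nonnegative matrix $A\in\mathbb{Z}^{N\times N}$, find a number between $\psd(A)$ and $\lambda\cdot\psd(A)$.
\end{pr}

We know of no published hardness result for this problem with a constant $\lambda>1$. For other problems over the reals, hardness of approximation has been established recently. Stade~\cite{Stade} proved a PCP theorem for the existential theory of the reals, and Dorfer, Hahn, Kirn, Miltzow, and Vogtenhuber~\cite{DHKMV} studied the corresponding gap problems in geometry. These papers concern constant gaps in the fraction of satisfied constraints.

We prove that Problem~\ref{prob} is hard for the existential theory of the reals even for $\lambda=N^{1/4-\varepsilon}$. The reduction is randomized, and it uses no PCP theorem. A second reduction, which starts from Stade's theorem, is deterministic and gives a constant factor.

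\section{$\exists\R$ and approximation}

The problem ETR asks whether a quantifier-free formula $\Phi$ in the language of ordered rings is satisfiable over $\R$. The class $\exists\R$ consists of the problems that reduce to ETR in polynomial time; it contains NP. We write $|\Phi|$ for the length of $\Phi$. Integers are written in binary, and logarithms are to base two. Here is our main result.

\begin{thr}\label{main}
There are a constant $c$ and a randomized algorithm with the following properties. Given a formula $\Phi$ and an integer $N\geqslant16$, it runs in time polynomial in $|\Phi|$ and $N$, and it returns a symmetric nonnegative matrix $A\in\mathbb{Z}^{N\times N}$ such that

\noindent\textup{(i)} if $\Phi$ is satisfiable, then always $\psd(A)\leqslant(|\Phi|\log N)^c$;

\noindent\textup{(ii)} otherwise, $\psd(A)>N^{1/4}$ with probability at least $1-2^{-N}$.
\end{thr}

Taking $N$ to be a sufficiently large polynomial in $|\Phi|$, we get the following.

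\begin{cor}\label{cor}
Fix $\varepsilon\in(0,1/4)$. It is $\exists\R$-hard, under randomized polynomial-time reductions with one-sided error, to distinguish $\psd(A)\leqslant N^\varepsilon$ from $\psd(A)>N^{1/4}$. In particular, Problem~\ref{prob} with $\lambda=N^{1/4-\varepsilon}$ is $\exists\R$-hard in this sense.
\end{cor}

\begin{remr}
This gap problem is a special case of the exact one, which lies in $\exists\R$, so it is complete for this class under such reductions. A polynomial-time algorithm for it would give $\exists\R\subseteq\mathrm{coRP}$. Even polynomial-time checkable certificates for its yes-instances would give $\exists\R\subseteq\mathrm{AM}$. The real and Hermitian PSD ranks differ by a factor of at most two~\cite{PSD}, so the Hermitian PSD rank is also hard to approximate within $N^{1/4-\varepsilon}$.
\end{remr}

Our second result contains the hardness theorem of~\cite{Sh1}, with the same notion of reduction.

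\begin{thr}\label{det}
There is a constant $\gamma>0$ for which it is $\exists\R$-hard, under deterministic polynomial-time many-one reductions, to distinguish the pairs $(A,r)$ with $\psd(A)\leqslant r$ from those with $\psd(A)>(1+\gamma)r$.
\end{thr}

The matrix in Theorem~\ref{main} has entries $G(y_i-y_j)$, where $G$ is a form built from $\Phi$ and the points $y_i$ are random. Section~3 shows that ETR is equivalent to a relaxation with a very generous rank bound. Section~4 shows that the PSD rank of our matrix is large unless $G$ is a sum of few squares. In Section~5, we encode a system of conditions on unknown polynomials by a single sum of squares, and in Section~6 we apply this encoding to the relaxation. Theorem~\ref{main} is deduced in Section~7. Section~8, which is independent of Sections~3--7, contains the proof of Theorem~\ref{det}.

\section{An $\exists\R$-complete moment problem}

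\begin{lem}\label{quad}
Given $\Phi$, one can construct in polynomial time a set $\Gamma\subset\mathbb{Z}[x_1,\ldots,x_n]$ of polynomials of degree at most two which have a common zero in $[-1,1]^n$ if $\Phi$ is satisfiable, and no common real zero otherwise.
\end{lem}

\begin{proof}
Theorem~3.3 of~\cite{Sh1} gives a polynomial $f$, written as a sum of terms $\pm x_{i_1}\cdots x_{i_k}$, which has a real zero if and only if $\Phi$ is satisfiable, and whose real zeros have all coordinates in $[-1,1]$. Introduce a variable for every initial segment of every term, and define it by a quadratic equation. These variables take values in $[-1,1]$, and the equation $f=0$ becomes linear.
\end{proof}

Fix such a set $\Gamma$ and an integer $\rho\geqslant1$. Let $b\geqslant3$ be the least integer with $2^b>2\rho+2$, and put
$$d=nb,\qquad D=2d.$$
We use a vector $X$ of $d+1$ variables, namely $X_0$ and $X_{ik}$ with $1\leqslant i\leqslant n$, $0\leqslant k<b$. Let $\Q$ consist of the quadratic forms
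$$X_0^2\,q(X_{10}/X_0,\ldots,X_{n0}/X_0)\quad(q\in\Gamma),\qquad X_{ik}^2-X_0X_{i,k+1}\quad(k<b-1).$$
If $x\in[-1,1]^n$ is a zero of $\Gamma$, then $\xi_0=1$, $\xi_{ik}=x_i^{2^k}$ defines a zero $\xi\in[-1,1]^{d+1}$ of $\Q$.

\begin{defn}\label{defsol}
A \textit{$\rho$-solution} of $\Gamma$ is a linear functional $L$ on the real forms of degree $D$ in $X$ such that

\noindent(a) $L(X_0^D)=1$;

\noindent(b) $L(Qg)=0$ for all $Q\in\Q$ and all forms $g$ of degree $D-2$;

\noindent(c) the bilinear form $(g,h)\mapsto L(gh)$ on the forms of degree $d$ is PSD and has rank at most $\rho$.
\end{defn}

Evaluation at $\xi$ is a $\rho$-solution. For the converse, we need the flat extension theorem of Curto and Fialkow~\cite{CF}; see also~\cite{Laurent}.

\begin{thr}\label{flat}
Let $\mu_\alpha$ be real numbers indexed by $\alpha\in\mathbb{Z}_{\geqslant0}^n$ with $|\alpha|\leqslant2t$, and put $H_k=(\mu_{\alpha+\beta})_{|\alpha|,|\beta|\leqslant k}$. If $H_t$ is PSD and $\rk H_t=\rk H_{t-1}$, then there is a finitely supported nonnegative measure on $\R^n$ with $\int x^\alpha=\mu_\alpha$ for all $|\alpha|\leqslant2t$.
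\end{thr}

Guruswami, Ren, and Tang~\cite{GuRT} obtain rank gaps over finite fields by finding two consecutive moment matrices of equal rank. We use the same idea. The variables $X_{ik}$ allow us to keep the degree $D$ logarithmic in $\rho$.

\begin{lem}\label{moment}
If $\Gamma$ has a $\rho$-solution, then it has a real zero.
\end{lem}

\begin{proof}
Setting $X_0=1$, we regard $L$ as a functional on polynomials of degree at most $D$. Let $\pi$ be the substitution $X_{ik}\mapsto x_i^{2^k}$. For $|\alpha|<2^b$, the binary expansions of the $\alpha_i$ give a unique squarefree monomial $m_\alpha$ with $\pi(m_\alpha)=x^\alpha$. Its degree is at most $d$, and we put $\mu_\alpha=L(m_\alpha)$.

We claim that $L(m)=\mu_\alpha$ for every monomial $m$ of degree at most $D$ with $\pi(m)=x^\alpha$. Indeed, if $X_{ik}^2$ divides $m$, then $k<b-1$ because $\alpha_i<2^b$. Replacing this factor by $X_{i,k+1}$ lowers the degree and, by~(b), preserves the value of $L$. After several such steps we reach $m_\alpha$.

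Consequently, $\mu_{\alpha+\beta}=L(m_\alpha m_\beta)$ whenever $|\alpha|,|\beta|\leqslant\rho+1$. By~(a) and~(c), the matrices $H_1,\ldots,H_{\rho+1}$ are PSD, and their ranks form a nondecreasing sequence in $\{1,\ldots,\rho\}$. So Theorem~\ref{flat} applies with some $t\geqslant2$ and gives a probability measure. For $q\in\Gamma$, the claim and~(b) show that $\int q^2=L\left(q(X_{10},\ldots,X_{n0})^2\right)=0$. Hence every point in the support of this measure is a zero of $\Gamma$.
\end{proof}

\section{Auxiliary results on sampled forms}

In this section, $G$ is a real form of degree $2e>0$ in $M$ variables. For a tuple $Y=(y_1,\ldots,y_N)$ of points in $\R^M$, we denote by $G[Y]$ the symmetric matrix with entries $G(y_i-y_j)$. A \textit{sum of $\rho$ squares} always means a sum of at most $\rho$ squares of real polynomials. Norms of vectors and matrices are Euclidean.

For a polynomial $g$, let $\delta(g)$ be the least number of terms in a polynomial identity $g(y-z)=\sum_k a_k(y)b_k(z)$. Clearly, $\delta$ is subadditive. If $g$ is a polynomial of degree at most $e$ in six linear forms $\ell_1,\ldots,\ell_6$, then expanding $g(y-z)$ in monomials in $\ell_1(y),\ldots,\ell_6(y)$ gives
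\begin{equation}\label{six}\delta(g)\leqslant(e+1)^6.\end{equation}

\begin{lem}\label{upper}
If $G=g_1^2+\ldots+g_s^2$, then $\psd(G[Y])\leqslant\delta(g_1)+\ldots+\delta(g_s)$ for every $Y$.
\end{lem}

\begin{proof}
If $g(y-z)=a(y)\cdot b(z)$, then $g(y-z)^2=\tr\left(a(y)a(y)^\top b(z)b(z)^\top\right)$. Take the direct sum of these factorizations.
\end{proof}

The next lemma is a version of Scheiderer's obstruction to semidefinite representability~\cite{Sch}, in which we keep count of the squares. The argument with semialgebraic functions follows Fawzi~\cite{Fawzi}. For the standard facts on semialgebraic sets used below, see~\cite{BCR}.

\begin{lem}\label{local}
Let $B,C$ be maps from a nonempty open semialgebraic set $U\subset\R^M$ to the $R\times R$ PSD matrices, and let $B$ be semialgebraic. If $G(y-z)=\tr(B(y)C(z))$ for all $y,z\in U$, then $G$ is a sum of $R^2$ squares.
\end{lem}

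\begin{proof}
The map $B^{1/2}$ is semialgebraic, so it is smooth near some point $z\in U$. For small $h$, we have
$$G(h)=\|B(z+h)^{1/2}C(z)^{1/2}\|^2=g_1(h)^2+\ldots+g_{R^2}(h)^2$$
with smooth functions $g_k$. Since $g_k(h)=O(\|h\|^e)$, the Taylor polynomial of $g_k$ of order $e$ at the origin is a form $\bar g_k$ of degree $e$, possibly zero. Letting $t\to0$ in $G(h)=\sum_k(t^{-e}g_k(th))^2$, we get $G=\sum_k\bar g_k^2$.
\end{proof}

We pass from open sets to finite samples by counting parameters. A similar count was used for generic polytopes by Gouveia, Robinson, and Thomas~\cite{GRT}, following~\cite{FRT}. It is the source of the exponent $1/4$.

\begin{lem}\label{generic}
Let $R\geqslant2$ and $N\geqslant R^4$, and assume that $G$ is not a sum of $R^2$ squares. Then the set $Z\subset\R^{MN}$ of all $Y$ for which $G[Y]$ has a PSD factorization of size $R$ has empty interior.
\end{lem}

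\begin{proof}
Let $\mathcal S$ be the space of symmetric $R\times R$ matrices, and put $k=\dim\mathcal S$. We have $N>k^2\geqslant2k+2$. Write $G(y-z)=a(y)\cdot b(z)$ with polynomial maps $a,b$ into $\R^\delta$, where $\delta=\delta(G)$.

Assume first that $\delta>k$. By minimality, the values of $a$ span $\R^\delta$, and so do those of $b$. Therefore, the minor of $G[Y]$ in the rows $1,\ldots,k+1$ and the columns $k+2,\ldots,2k+2$ is a nonzero polynomial in $Y$. It vanishes on $Z$, where $\rk G[Y]\leqslant k$, and we are done.

Now let $\delta\leqslant k$. For a linear subspace $E$ of the Euclidean space $\R^\delta\times\mathcal S$, let $S_E$ be the set of all $y\in\R^M$ for which there are PSD matrices $B,C$ with
$$(a(y),B)\in E,\qquad(b(y),-C)\in E^\bot.$$
Choosing $B$ and $C$ of least norm, we get semialgebraic maps on $S_E$ satisfying $G(y-z)=\tr(B(y)C(z))$. By Lemma~\ref{local}, the set $S_E$ has empty interior, so $\dim S_E\leqslant M-1$.

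If $(B_i),(C_j)$ is a factorization of $G[Y]$ of size $R$, and $E$ is spanned by the pairs $(a(y_i),B_i)$, then all the $y_i$ lie in $S_E$. So $Z$ is contained in a projection of the semialgebraic set $\{(E,Y):Y\in(S_E)^N\}$. Here $E$ ranges over finitely many Grassmannians, each of dimension at most $k^2$. Hence $\dim Z\leqslant k^2+N(M-1)<MN$.
\end{proof}

We need the following consequence of effective quantifier elimination~\cite[Theorem~14.16]{BPR}.

\begin{thr}\label{qe}
There is an absolute integer constant $c_0$ with the following property. Consider the real zero set of a polynomial of degree at most $\Delta$ in $\nu$ variables, where $\Delta\geqslant2$. Its projection to any coordinate subspace is defined by a Boolean combination of sign conditions on nonzero polynomials whose degrees add up to at most $\Delta^{c_0\nu^2}$.
\end{thr}

\begin{lem}\label{random}
Under the assumptions of Lemma~\ref{generic}, put $\nu=MN+2NR^2$. Let the coordinates of $Y$ be independent and uniform in a set of at least $2^N(8e)^{c_0\nu^2}$ integers. Then $Y\in Z$ with probability at most $2^{-N}$.
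\end{lem}

\begin{proof}
The set $Z$ is the projection of the zero set of $\sum_{i,j}\left(G(y_i-y_j)-\|P_iQ_j\|^2\right)^2$, where $P_i,Q_j$ are $R\times R$ matrices of variables. Apply Theorem~\ref{qe} with $\Delta=8e$. At every point of $Z$, one of the resulting polynomials vanishes, since otherwise that point would be interior. It remains to apply the Schwartz--Zippel lemma~\cite{Schwartz} to their product.
\end{proof}

\section{A completion problem for sums of squares}

The reduction in~\cite{Sh1} passes through matrices with unspecified entries. In our argument, this role is played by unspecified polynomials.

\begin{defn}\label{deftemp}
A \textit{template} $\T$ in the variables $y$ consists of polynomials $w_1,\ldots,w_K\in\R[y]$ and expressions
$$h_j(p)=f_j+\sum_{k=1}^Ka_{jk}p_k\qquad(j=1,\ldots,J)$$
in unknowns $p_1,\ldots,p_K$, where $f_j,a_{jk}\in\R[y]$. A \textit{$\rho$-completion} of $\T$ is a choice of $p_k\in\R[y]$ such that $p_k^2\leqslant Kw_k$ at every real point and every $h_j(p)$ is a sum of $\rho$ squares.
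\end{defn}

\begin{defn}\label{defF}
Given $\T$, take new variables $\sigma,s_1,\ldots,s_K,r_1,\ldots,r_J$, write $t_k=s_k-\sum_ja_{jk}r_j^2$, and put
$$F_\T=\sigma^4\sum_kw_kt_k^2+\sigma^2\Big(K+\sum_kw_ks_k^2+2\sum_jf_jr_j^2\Big)+K.$$
\end{defn}

The unknowns do not occur in $F_\T$. The next two lemmas show that they appear in its representations as a sum of squares.

\begin{lem}\label{identity}
For arbitrary polynomials $p_1,\ldots,p_K$, we have
\begin{align*}
F_\T={}&\sum_k\left((\sigma^2t_kp_k+1)^2+\sigma^2(s_kp_k-1)^2\right)\\
&+\sum_k(\sigma^4t_k^2+\sigma^2s_k^2)(w_k-p_k^2)+2\sigma^2\sum_jr_j^2h_j(p).
\end{align*}
\end{lem}

\begin{proof}
On the right, the terms with $p_k^2$ cancel, and the coefficient of $p_k$ equals $2\sigma^2(t_k-s_k+\sum_ja_{jk}r_j^2)=0$. The remaining terms add up to $F_\T$.
\end{proof}

\begin{lem}\label{extract}
If $F_\T$ is a sum of $\rho$ squares, then $\T$ has a $\rho$-completion.
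\end{lem}

\begin{proof}
Recall that if $\varphi$ is a vector of real polynomials and $\|\varphi\|^2$ has degree at most $2l$ in some group of variables, then $\varphi$ has degree at most $l$ in this group. So we can write $F_\T=\|\sigma^2\alpha+\sigma\beta+\gamma\|^2$, where $\alpha,\beta,\gamma\in\R[y,s,r]^\rho$. Comparing coefficients, we get
$$\|\gamma\|^2=K,\quad\|\alpha\|^2=\sum_kw_kt_k^2,\quad\|\beta\|^2+2\alpha\cdot\gamma=K+\sum_kw_ks_k^2+2\sum_jf_jr_j^2.$$
In particular, $\gamma$ is constant. The change of variables $(y,s,r)\mapsto(y,t,r)$ has a polynomial inverse. In the new variables, $\alpha$ does not depend on $r$, has degree at most one in $t$, and vanishes at $t=0$. Thus $\alpha=\sum_kt_k\alpha_k(y)$ with $\|\alpha_k\|^2=w_k$.

Put $p_k=\alpha_k\cdot\gamma$. The Cauchy--Schwarz inequality gives $p_k^2\leqslant Kw_k$. At $s=0$, the third equality above becomes
$$\|\beta(y,0,r)\|^2=K+2\sum_jr_j^2h_j(p).$$
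So $\beta(y,0,r)=\beta_0(y)+\sum_jr_j\beta_j(y)$, and $h_j(p)=\|\beta_j\|^2/2$ is a sum of $\rho$ squares.
\end{proof}

\section{Sums of squares and ETR}

We return to the notation of Section~3 and build a template whose completions give $\rho$-solutions of $\Gamma$. Its variables are $y=(u,v,\tau)$, where $u,v\in\R^{d+1}$ and $\tau\in\R$. We number the coordinates of $\R^{d+1}$ by $0,\ldots,d$, with $0$ corresponding to $X_0$, and we denote the unit vectors by $\e_0,\ldots,\e_d$.

Let $c_{ij}$, $0\leqslant i,j\leqslant D$, be the rational numbers for which $\sum_jc_{ij}g(j)$ is the coefficient of $\lambda^i$ in $g$, for every polynomial $g(\lambda)$ of degree at most $D$. Lagrange's formula shows that $c_{Dj}\neq0$ for all $j$. Put $\A=\{\e_i+\e_j:i\leqslant j\}$. The squares $(a\cdot X)^2$ with $a\in\A$ form a basis of the quadratic forms, so every $Q\in\Q$ can be written as $\sum_{a\in\A}\theta_{Qa}(a\cdot X)^2$ with rational $\theta_{Qa}$. Finally, we define two sets of affine maps $y\mapsto\R^{d+1}$:
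\begin{align*}
\Lambda&=\{\e_0\}\cup\{u+ia:a\in\A,\ 0\leqslant i\leqslant D\},\\
\Z&=\left(\{v\}\cup\{\ell+jv:\ell\in\Lambda,\ 0\leqslant j\leqslant D\}\right)\setminus\{\e_0\}.
\end{align*}
Every map $z=(z_0,\ldots,z_d)$ in $\Z$ is surjective.

\begin{defn}\label{defT}
The template $\T=\T(\Gamma,\rho)$ has an unknown $p_z$ for every $z\in\Z$, with
$$w_z=\kappa^{d+1}\left(z_0^{2D}+\ldots+z_d^{2D}\right),\qquad\kappa=4^D.$$
We agree that $p_{\e_0}$ stands for the constant $1$. The expressions $h_j$ are
\begin{gather}
\pm\Big(p_v-\sum_jc_{Dj}\,p_{\ell+jv}\Big)\qquad(\ell\in\Lambda),\label{t1}\\
\pm\sum_{a\in\A}\theta_{Qa}\sum_ic_{2i}\,p_{u+ia}\qquad(Q\in\Q),\label{t2}\\
p_u+2\tau\binom{D}{d}^{-1}\sum_jc_{dj}\,p_{u+jv}+\tau^2p_v.\label{t3}
\end{gather}
\end{defn}

Suppose that $p_z=L\left((z\cdot X)^D\right)$ for a linear functional $L$ with $L(X_0^D)=1$. By the binomial theorem and the choice of the $c_{ij}$, the expressions~\eqref{t1} then vanish, while~\eqref{t2} and~\eqref{t3} become, respectively,
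\begin{equation}\label{meaning}
\pm\binom D2L\left(Q\,(u\cdot X)^{D-2}\right)\quad\mbox{and}\quad L\left(\left((u\cdot X)^d+\tau(v\cdot X)^d\right)^2\right).
\end{equation}

\begin{lem}\label{sound}
If $\T(\Gamma,\rho)$ has a $\rho$-completion, then $\Gamma$ has a $\rho$-solution.
\end{lem}

\begin{proof}
\textit{Step 1.} The inequality $p_z^2\leqslant Kw_z$ shows that the polynomial $p_z$ is bounded, and hence constant, on every fiber of $z$. So $p_z=P_z(z)$ for a polynomial $P_z$ on $\R^{d+1}$. The same inequality gives $P_z(\zeta)=O(\|\zeta\|^D)$ both at zero and at infinity, so $P_z$ is a form of degree $D$. We write $P=P_v$, and we also put $P_{\e_0}(\zeta)=\zeta_0^D$.

\textit{Step 2.} The expressions~\eqref{t1} and~\eqref{t2} vanish, since they are sums of squares for both choices of the sign. Fix $\ell\in\Lambda$ and a value of $u$, let $\zeta$ be the corresponding value of $\ell$, and substitute $v=\lambda\zeta$ into~\eqref{t1}. We get
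$$\lambda^DP(\zeta)=\sum_jc_{Dj}(1+j\lambda)^DP_{\ell+jv}(\zeta).$$
On the other hand, $\lambda^D=\sum_jc_{Dj}(1+j\lambda)^D$. The polynomials $(1+j\lambda)^D$ with $0\leqslant j\leqslant D$ are linearly independent, and $c_{Dj}\neq0$. Hence $P_{\ell+jv}(\zeta)=P(\zeta)$ for all $j$.

\textit{Step 3.} For $\ell=\e_0$ and $j=0$, Step~2 gives $P(\e_0)=1$. For any other $\ell$, the point $\zeta$ is arbitrary, so $P_{\ell+jv}=P$. Define $L$ by the identity $P(\zeta)=L\left((\zeta\cdot X)^D\right)$. Then condition~(a) of Definition~\ref{defsol} holds, and~\eqref{t2}, \eqref{t3} are given by~\eqref{meaning}. The powers $(u\cdot X)^{D-2}$ span the forms of degree $D-2$, so the vanishing of~\eqref{t2} proves condition~(b).

\textit{Step 4.} The expression~\eqref{t3} is a sum of $\rho$ squares, so
$$L\left(\left((u\cdot X)^d+\tau(v\cdot X)^d\right)^2\right)=\|\varphi+\tau\chi\|^2$$
with $\varphi,\chi\in\R[u,v]^\rho$. Since $\|\varphi\|^2=P(u)$ and $\|\chi\|^2=P(v)$, the vector $\varphi$ depends only on $u$, and $\chi$ depends only on $v$. Taking $v=u$ and $\tau=-1$, we see that $\chi(u)=\varphi(u)$. Therefore,
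$$L\left((u\cdot X)^d(v\cdot X)^d\right)=\varphi(u)\cdot\varphi(v).$$
The forms of degree $d$ have a basis consisting of powers of linear forms. In this basis, the bilinear form $L(gh)$ is given by a Gram matrix of vectors in $\R^\rho$, which proves condition~(c).
\end{proof}

In our template, every $a_{jk}$ is a polynomial in $\tau$ of degree at most two, so $F_\T$ has degree at most $2e$, where $e=D+6$.

\begin{defn}\label{defG}
Let $m$ be a common denominator of the coefficients in $\T(\Gamma,\rho)$. We define $G=G(\Gamma,\rho)$ as the homogenization of $m^2F_\T$ to degree $2e$ with one new variable. This form has integer coefficients.
\end{defn}

\begin{lem}\label{complete}
If $\Gamma$ has a zero in $[-1,1]^n$, then, for every $Y$, the matrix $G[Y]$ is nonnegative and
$$\psd(G[Y])\leqslant\left(K(4d+6)+1\right)(J+2)(e+1)^6.$$
\end{lem}

\begin{proof}
Let $\xi\in[-1,1]^{d+1}$ be a zero of $\Q$ with $\xi_0=1$, and put $p_z=(z\cdot\xi)^D$. By~\eqref{meaning}, all the expressions $h_j(p)$ vanish except for~\eqref{t3}, which is the square of $(u\cdot\xi)^d+\tau(v\cdot\xi)^d$.

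We need a sum-of-squares representation of $w_z-p_z^2$ in which every square involves few affine functions. Since $(\alpha+\xi_i\beta)^{2D}\leqslant\kappa(\alpha^{2D}+\beta^{2D})$ for all real $\alpha,\beta$, the binary forms
$$W_i(\alpha,\beta)=\kappa^{-i}\alpha^{2D}+\beta^{2D}-\kappa^{-i-1}(\alpha+\xi_i\beta)^{2D}\qquad(0\leqslant i\leqslant d)$$
are nonnegative. Each of them is therefore a sum of two squares of binary forms. Writing $\eta_i=\sum_{l<i}\xi_lz_l$, we have the telescoping sum
$$w_z-p_z^2=\kappa^{d+1}\sum_{i=0}^dW_i(\eta_i,z_i).$$
So $w_z-p_z^2$ is a sum of $2d+2$ squares $g^2$, where every $g$ is a form of degree $D$ in two affine functions of $y$.

Lemma~\ref{identity} now represents $F_\T$ as a sum of $K(4d+6)+1$ squares of polynomials of the types
$$\sigma^2t_zp_z+1,\quad\sigma(s_zp_z-1),\quad\sigma^2t_zg,\quad\sigma s_zg,\quad\sqrt2\,\sigma r_j\left((u\cdot\xi)^d+\tau(v\cdot\xi)^d\right).$$
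Substituting $t_z=s_z-\sum_ja_{jz}(\tau)r_j^2$, we split each of these into at most $J+2$ terms. Every term is a polynomial of degree at most $e$ in at most five affine functions. After homogenization, it becomes a polynomial in at most six linear forms. The result follows from~\eqref{six} and Lemma~\ref{upper}.
\end{proof}

\section{The main result}

\begin{proof}[Proof of Theorem~\ref{main}]
Construct $\Gamma$ as in Lemma~\ref{quad}, put $R=\lfloor N^{1/4}\rfloor$ and $\rho=R^2$, and let $G=G(\Gamma,\rho)$. Choose $Y$ at random as in Lemma~\ref{random}, using the integers $1,\ldots,2^l$ with the least admissible $l$. The algorithm returns $G[Y]$ if this matrix is nonnegative, and it returns the unit matrix $I_N$ otherwise.

We have $d=O(n\log N)$. So the numbers $K,J,e$, the number of variables of $G$, and the bit lengths of the coefficients in Definition~\ref{defT} are polynomial in $|\Phi|$ and $\log N$. The number $l$ is polynomial in $|\Phi|$ and $N$. We never expand $G$ into monomials. Its values are computed directly from Definition~\ref{defF}, with interpolation in the homogenizing variable when that variable equals zero. Thus the running time is polynomial in $|\Phi|$ and $N$.

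If $\Phi$ is satisfiable, then Lemma~\ref{complete} shows that the output is $G[Y]$ and that its PSD rank is bounded by a polynomial in $|\Phi|$ and $\log N$. This proves~(i).

If $\Phi$ is unsatisfiable, then $\Gamma$ has no $\rho$-solution by Lemma~\ref{moment}. By Lemmas~\ref{sound} and~\ref{extract}, the polynomial $F_\T$ is not a sum of $R^2$ squares, and hence neither is $G$. By Lemma~\ref{random}, with probability at least $1-2^{-N}$ the matrix $G[Y]$ has no PSD factorization of size $R$. Since $\psd(I_N)=N$, see~\cite{PSD}, the output then has PSD rank at least $R+1>N^{1/4}$. This proves~(ii).
\end{proof}

We do not know whether the exponent $1/4$ can be increased in Corollary~\ref{cor}, or whether a polynomial gap can be obtained by a deterministic reduction from ETR. The next section gives a constant gap without randomness.

\section{A deterministic reduction}

We use the following result of Stade~\cite[Theorem~2]{Stade}.

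\begin{thr}\label{pcp}
For some constant $\varepsilon_0>0$, the following two cases are $\exists\R$-hard to distinguish for a system of equations of the types $x=1$, $xy=1$, $x+y=z$. Either the system has a solution with values in $[1/2,2]$, or every assignment with values in $[1/2,2]$ violates at least an $\varepsilon_0$ fraction of the equations.
\end{thr}

As in~\cite{Sh1}, we hide every unspecified entry of a matrix at a constant cost in PSD rank. To preserve the gap, we arrange that there are only linearly many such entries, and that each additional dimension affects only boundedly many equations.

\begin{proof}[Proof of Theorem~\ref{det}]
\textit{Step 1.} Take a system as in Theorem~\ref{pcp}. Following~\cite{PY}, give each occurrence of a variable its own copy, and equate the copies of each variable along the edges of a bounded-degree multigraph with edge expansion at least two. Resetting these copies to their most frequent value does not increase the number of violated equations, so a constant gap remains.

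Now substitute $(5+3x)/4$ for every variable $x$. The range becomes $[-1,1]$, and $xy=1$ can be replaced by $z=xy$ and $3z+5x+5y=-3$ with a new variable $z$. We obtain a system $\Sigma$ of $n$ equations in which every variable occurs $O(1)$ times. Each equation is either $z=xy$ with distinct variables, or a linear equation in at most three variables, which we scale so that its coefficients and constant term lie in $[-1,1]$. Either $\Sigma$ is solvable in $[-1,1]$, or every assignment in $[-1,1]$ violates at least $\varepsilon_1n$ equations, where $\varepsilon_1>0$ is a constant.

\textit{Step 2.} We express $\Sigma$ by prescribing some of the dot products between certain \textit{left} and \textit{right} vectors. Every vector has a fixed support, and its entries on the support are constants or unknowns in $[-1,1]$. Each variable $x$ gets two coordinates, with unit vectors $\e_x,\e'_x$, and the right vector $\e_x+x\e'_x$. We say that a left vector \textit{reads} $x$ if it contains the terms $\hat x\e_x-\e'_x$, where $\hat x$ is a new unknown, and its product with this right vector is prescribed to be zero. This forces $\hat x=x$.

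For an equation $\sum\lambda_xx=\mu$, take a left vector reading its variables and the right vector $\sum\lambda_x\e_x$, with product $\mu$. For an equation $z=xy$, take the right vector $w\e_x-\e_y-\e_z$ with a new unknown $w$, and prescribe zero products with two left vectors. The first has the term $\e_x$ and reads $y$, which forces $w=y$. The second reads $x$ and $z$, which forces $xw=z$.

Finally, for each coordinate $\omega$, add left and right \textit{reference} vectors $a^\omega=b^\omega=\e_\omega$ with product $1$. Record every constant entry of the earlier vectors as a prescribed product with a reference vector. We call all the prescriptions made so far \textit{basic equations}.

\textit{Step 3.} Suppose that the supports of a left vector $a$ and a right vector $b$ intersect, but $a\cdot b$ is not prescribed. For every common coordinate $\omega$, add a new coordinate to these two supports only, and prescribe $a\cdot b=0$. This can always be satisfied by taking $a_\omega$ and $-b_\omega$ as the new entries. We do this for all such pairs. Let $E$ be the resulting set of coordinates, and let $S(a)$ denote the enlarged support of $a$. We have $|E|=O(n)$, every support has size $O(1)$, and every coordinate lies in $O(1)$ supports.

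\textit{Step 4.} Put $I=E\times\{1,2\}$ and $r=|I|$. Let $\Theta(a)$ be the block-diagonal $I\times I$ matrix with the block $\left(\begin{smallmatrix}1&a_\omega\\a_\omega&1\end{smallmatrix}\right)$ for each $\omega\in S(a)$, and with zeros elsewhere. The \textit{frame} consists of the matrices $\e_i\e_i^\top$ for $i\in I$, and $(\e_i+\e_j)(\e_i+\e_j)^\top$ for $i,j\in I$ in different blocks. The support of a frame matrix is the set of the one or two elements of $E$ involved in it.

Label the rows of a matrix $A$ by the frame and by the $\Theta(a)$ with $a$ left. Label its columns by the frame and by the $\Theta(b)$ with $b$ right. Each entry is the trace of the product of its two labels, where in
$$\tr(\Theta(a)\Theta(b))=2|S(a)\cap S(b)|+2\,a\cdot b$$
we use the prescribed value of $a\cdot b$ if the supports intersect. No other entry involves the unknowns. So $A$ is a nonnegative rational matrix computable in polynomial time, and clearing denominators does not change its PSD rank. If $\Sigma$ is solvable, then the labels give a PSD factorization of size $r$.

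\textit{Step 5.} Conversely, consider a factorization of $A$ of size $r+t$. For $T\subset E$, let $U_T$ be the sum of the ranges of the row factors whose labels are supported in $T$. Define $V_T$ in the same way for the columns, and let $r(T)$ be the rank of the dot product on $U_T\times V_T$. Recall that PSD matrices with $\tr(BC)=0$ have orthogonal ranges. The unit submatrix given by the labels $\e_i\e_i^\top$ therefore shows that $r(T)\geqslant2|T|$. We call $T$ \textit{tight} if equality holds.

For disjoint $T,T'$, we have $U_T\perp V_{T'}$. So the numbers $r(T)$ add up to at most $r+t$ over any partition of $E$. Consequently, a family of pairwise disjoint non-tight sets has at most $t$ members.

\textit{Step 6.} Let $T$ be tight, and consider only the labels supported in $T$. Choose linear maps $P,Q$ into $\R^{2|T|}$ with $Pu\cdot Qv=u\cdot v$ on $U_T\times V_T$. Replacing each row factor $B$ by $PBP^\top$ and each column factor $C$ by $QCQ^\top$ preserves the traces of all products in which row and column factors alternate.

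The ranges of the new row and column factors labeled $\e_i\e_i^\top$ contain a pair of dual bases. By orthogonality, each of these ranges is a line. After changing $P,Q$, we may thus assume that these factors equal their labels. Every factor then has the same diagonal as its label. The two factors labeled $(\e_i+\e_j)(\e_i+\e_j)^\top$ have trace product $4$, so their $(i,j)$ entries are $\pm1$. Their products with a factor labeled $\Theta(a)$ show that the latter has a zero at $(i,j)$. Hence this factor equals $\Theta(\tilde a)$ for some $\tilde a\in[-1,1]^{S(a)}$. The same holds for right vectors, and the vectors $\tilde a,\tilde b$ have the prescribed products.

\textit{Step 7.} Denote the original factors labeled $\Theta(a),\Theta(b)$ by $B_a,C_b$, and those labeled $\e_i\e_i^\top$ by $B_i,C_i$. For the coordinates $\omega$ of Step~2, define
$$a^*_\omega=\tr\left(B_aC_{(\omega,1)}B_{a^\omega}C_{(\omega,2)}\right),\qquad b^*_\omega=\tr\left(C_bB_{(\omega,1)}C_{b^\omega}B_{(\omega,2)}\right).$$
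These numbers do not depend on any choice of $T$. To a basic equation on $a\cdot b$, assign the union $T$ of the supports of $a$, $b$, and all $a^\omega,b^\omega$ with $\omega\in S(a)\cap S(b)$.

Suppose that this $T$ is tight. In the notation of Step~6, the entries $\tilde a^\omega_\omega$ and $\tilde b^\omega_\omega$ have product $1$, so they equal the same sign $s_\omega$. We get $a^*_\omega=s_\omega\tilde a_\omega$ and $b^*_\omega=s_\omega\tilde b_\omega$. So the starred numbers occurring in this basic equation satisfy it, lie in $[-1,1]$, and equal $1$ for reference vectors.

Each of the assigned sets meets only $O(1)$ others. By Step~5, only $O(t)$ of them are not tight. Give each variable $x$ the starred entry of its right vector at $\e'_x$, truncated to $[-1,1]$. Every equation of $\Sigma$ follows from the basic equations that express it in Step~2, and each basic equation is used in this way $O(1)$ times. Therefore, our assignment violates $O(t)$ equations of $\Sigma$. If $\Sigma$ is not solvable, this number is at least $\varepsilon_1n$. Since $r=O(n)$, we conclude that $t>\gamma r$ for an absolute constant $\gamma>0$.
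\end{proof}

\end{document}
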